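# Order Barriers for Discretizations of the Frank-Wolfe Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

The Frank-Wolfe flow converges at a linear rate, while its Euler discretization converges at rate $O(1/k)$. It is natural to hope that a better discretization can close this gap. We show that none can. We consider all methods that see the objective only through the vector field of the flow, with no restriction on memory, adaptivity or randomness. For every $\delta>0$ and all large $k$, such a method has worst-case normalized error at least $k^{-2-\delta}$ after $k$ evaluations. The hard problems are smooth and convex, over a group-sparsity polytope whose dimension is only polylogarithmic in $k$. If the linear minimization oracle may make a fixed relative error, however small, the bound becomes $k^{-1-\delta}$ over the 1-norm ball in dimension $O(\log^2k)$, so the Euler scheme has the optimal exponent. The classical lower bounds for these rates need dimension of order $k$. A method that can read the gradient solves our instances with polylogarithmically many calls.

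## 1 INTRODUCTION

The Frank-Wolfe method (Frank and Wolfe, 1956) minimizes a smooth convex function $f$ over a compact convex set $\mathcal D\subset\mathbb R^d$. Here $\mathcal D$ is a polytope. The *linear minimization oracle* (LMO) at $x$ looks for an *atom* in the set $\mathrm{LMO}(x)$ of vertices $s$ that minimize $\nabla f(x)^Ts$. The iteration is

$$
s_k\in\mathrm{LMO}(x_k),\qquad x_{k+1}=x_k+\gamma_k(s_k-x_k).\tag{FW}
$$

Write $f^*=\min_{\mathcal D}f$, and let $D$ be the Euclidean diameter of $\mathcal D$. Throughout, $L$ is a number such that $\nabla f$ is $L$-Lipschitz and $\max_{\mathcal D}f-f^*\le LD^2$. The error of (FW) after $k$ steps is $O(LD^2/k)$.

**The flow and its discretizations.** The iteration (FW) is the explicit Euler scheme for

$$
\dot x(t)=\gamma(t)\,(s(t)-x(t)),\qquad s(t)\in\operatorname{conv}\mathrm{LMO}(x(t)).\tag{FWFlow}
$$

This flow reduces the error by a factor $e^{-t}$ when $\gamma\equiv1$, and by $(c/(c+t))^c$ when $\gamma(t)=c/(c+t)$. Chen and Sun (2023) therefore attribute the slowness of (FW) to discretization error, and ask how much of that error can be removed. They give a negative result for Runge-Kutta schemes with a fixed tableau. They then propose averaging the atoms over an infinite window, and state a local rate of up to $O(k^{-3/2})$.

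Both proposals belong to a much larger class. A numerical integrator may also adapt its step size, extrapolate, locate discontinuities by bisection, or solve implicit equations by inner iterations. Can any such method recover the rate of the flow?

For $k\le d/2$ the answer is no, because a sparse iterate cannot approximate a dense solution (Jaggi, 2013; Lan, 2013). That argument is silent once $k$ exceeds $d$. It leaves open a rate $\mathrm{poly}(d)/k^c$ for every $c$, and even a linear rate $\exp(-k/\mathrm{poly}(d))$.

**Contributions.** We rule out both possibilities. Call a method an *integrator* if it learns about $f$ only through the atoms returned at points of its choice.

- With an exact LMO, every integrator has worst-case error at least $LD^2k^{-2-\delta}$ in dimension $(\log k)^{O(1/\delta)}$ (Theorem 3.1). The feasible set is an $\ell_1/\ell_\infty$ ball. On the 1-norm ball we obtain the exponent $8+\delta$.
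- With an LMO of any fixed positive relative error, the worst-case error is at least $LD^2k^{-1-\delta}$ on the 1-norm ball in dimension $O(\log^2k)$ (Theorem 4.1). The method (FW) attains exponent 1.
- Consequently, among guarantees whose constants are polynomial in $d$, the order of convergence is at most 2 in the first case, and the optimal order is exactly 1 in the second.

These are worst-case statements for large $k$, and the hard instance depends on $k$. They do not cover methods that read function values or gradients, such as line search, away steps and gradient averaging. They also do not address asymptotic rates on one fixed instance, such as the local rate of Chen and Sun.

### 1.1 Related works

**Continuous-time optimization.** The flow was studied by Jaćimović and Geary (1999) and Diakonikolas and Orecchia (2019). The lower bound of Chen and Sun (2023) concerns a scalar problem and Runge-Kutta weights that satisfy a non-cancellation condition. We borrow the term *order barrier* from numerical analysis (Dahlquist, 1963), but our order measures optimization error.

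**Lower bounds for FW.** The oracle bounds of Jaggi (2013), Lan (2013), Guzmán and Nemirovski (2015), and Grimmer and Liu (2026) use dimension at least proportional to the number of calls. The low-dimensional bounds of Canon and Cullum (1968) and Halbey et al. (2026a) concern particular step-size rules.

**Methods that read the gradient.** Halbey et al. (2026b, Theorem 5) reach accuracy $\varepsilon$ with $O(d^2\log(2d)\log(2dDG/\varepsilon))$ calls to separate first-order and linear oracles, where $G$ bounds the gradient norm. On our instances this is polylogarithmic in $k$. Thus the composition of the two oracles is far weaker than the pair.

**Low-dimensional hardness.** Blanchard (2024) uses nested scales to prove bounds polynomial in $1/\varepsilon$ for feasibility problems under a memory restriction. Menart et al. (2026) prove memory-query tradeoffs for convex minimization. We also use nested scales, but impose no memory restriction. The recursion resembles the constructions of Klee and Minty (1972) and Mairal and Yu (2012), which make one particular path long.

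**Proof techniques.** Random directions revealed one at a time are standard (Nemirovski, 1994; Woodworth and Srebro, 2016). So are local smoothing (Guzmán and Nemirovski, 2015) and walls that neutralize distant queries (Bubeck et al., 2019). The new ingredient is a way to reuse the same coordinates for exponentially many hidden directions while keeping the objective convex.

## 2 THE PROBLEM WITH THE VECTOR FIELD

### 2.1 Integrators

The objective is convex and smooth on all of $\mathbb R^d$. An *integrator with $k$ evaluations* knows $\mathcal D$ and $L$. It chooses $x_1,\dots,x_k\in\mathbb R^d$, receives an atom after each choice, and outputs $\hat x\in\mathcal D$. Each choice is an arbitrary measurable function of earlier answers and of random coins. Queries need not be feasible.

This model contains the multistep and averaged methods of Chen and Sun, run without line search. We consider two oracles.

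- The *exact* oracle returns the entire set $\mathrm{LMO}(x)$. A lower bound for it holds under any tie-breaking rule based on that set.
- An *$\eta$-accurate* oracle returns a vertex $s$ with
$$\nabla f(x)^T(x-s)\ge(1-\eta)\,\mathbf{gap}(x),\qquad \mathbf{gap}(x)=\max_{s'\in\mathcal D}\nabla f(x)^T(x-s').$$
This is the multiplicative error model of Lacoste-Julien et al. (2013).

### 2.2 A small example

Let $\mathcal D$ be the 1-norm ball in the plane, and let $f(x,y)=\epsilon\sigma x+\frac12(y-z)^2$, with $\sigma\in\{\pm1\}$ and $z$ unknown. The gradient shows $\sigma$ at every point. The atom shows $\sigma$ only when $|y-z|\le\epsilon$. The integrator must therefore solve the problem in the steep variable before it learns anything about the shallow one.

Now suppose that the shallow variables hold $n$ secrets, and that using each secret replaces the steep problem by a fresh one. The cost of the steep problem is then paid $n$ times. With $P$ levels the cost is $n^P$, while the dimension is polynomial in $n$ and $P$. The work lies in making these replacements convex and preventing them from leaking information.

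### 2.3 A tree of hidden keys

Fix integers $n,P\ge2$ and $b\ge1$, and let $d=Pnb$. Split $x$ into $P$ *blocks* $x^1,\dots,x^P$, each consisting of $n$ *groups* of $b$ coordinates. Given lengths $\ell_1\ge\dots\ge\ell_P>0$, we use the rescaled variables $u^p=x^p/\ell_p$.

A *word* is a string over $\{1,\dots,n\}$ of length at most $P$. We write $|v|$ for its length, $v[p]$ for its prefix of length $p$, and $wj$ for the $j$th child of $w$. Each nonempty word $v=wj$ of length $p$ receives an independent uniform *key* $\sigma_v\in\{\pm1\}^b$. The key acts on group $j$ of block $p$ through

$$
\tau_v(u)=\frac1b\,\sigma_v^Tu^p_j .
$$

Rank the nonempty words in post-order. That is, $v$ precedes $v'$ if it properly extends $v'$, or if it has the smaller letter where they first differ. Their number $N$ satisfies $n^P\le N\le2n^P$, and the last one is the one-letter word $(n)$.

Each construction defines what it means for $x$ to *miss* a word $v$, by a condition on $x$ and $\sigma_v$ alone. We call $x$ *$m$-blind* if it misses every word of rank greater than $m$.

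**Proposition 2.1 (One key per evaluation).** *Assume the following.*

1. *Each fixed $x$ misses each word with probability at least $1-1/(2N^2)$.*
2. *Let $0\le m<N$. If two key assignments agree up to rank $m+1$ and $x$ is $m$-blind for both, then the oracle gives the same answer at $x$ for both.*

*Then for every integrator with $k<N$ evaluations, there is a key assignment for which $\hat x$ misses the word $(n)$ with probability at least $1/2$.*

Both objectives are obtained from a convex Lipschitz function $F(u)$ by

$$
f(x)=\mathbb E\,F(u+\xi)+\mu\sum_{i=1}^d h(x_i),\qquad \xi\sim\mathrm{Unif}[-r,r]^d.\tag{1}
$$

Here $h$ is the Huber function, equal to $t^2/2$ for $|t|\le1$ and to $|t|-1/2$ otherwise.

**Proposition 2.2 (Smoothing).** *The function (1) is convex, and is $\mu$-strongly convex on $[-1,1]^d$. If $|\partial F/\partial x_i|\le G$ almost everywhere for every $i$, then $\nabla f$ is Lipschitz with constant $dG/(r\ell_P)+\mu$.*

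The proofs are in Appendix A.

## 3 EXACT ORACLE: NO ORDER BEYOND TWO

### 3.1 The barrier

Let $\mathcal D$ be the $\ell_1/\ell_\infty$ ball

$$
\mathcal D=\Big\{x:\sum_{p=1}^P\|x^p\|_\infty\le1\Big\}.\tag{2}
$$

Its vertices are sign vectors supported on one block. The LMO selects a block whose gradient $\nabla_pf(x)$ has the largest 1-norm.

**Theorem 3.1 (Exact oracle).** *Fix $\delta\in(0,1]$. For every sufficiently large $k$, there is a polytope (2) of dimension $d\le(\log k)^{100/\delta}$ and a constant $L$ with the following property. For every integrator with $k$ evaluations of the exact oracle, there is a convex $L$-smooth $f$ such that, with probability at least $1/2$,*

$$
f(\hat x)-f^*\ge\frac{LD^2}{k^{2+\delta}}.
$$

*Moreover, $f$ is $\mu$-strongly convex on $\mathcal D$ with $L/\mu\le k^{2+\delta}$. The error bound also holds over a 1-norm ball, with $8+\delta$ in place of $2+\delta$ and without the claim of strong convexity.*

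The proof is in Appendix B. On the same instances, the flow with $\gamma\equiv1$ reaches this accuracy by time $O(\log k)$.

Say that a family of integrators has *order $c$ with constant $A(d)$* if its expected error is at most $A(d)LD^2/k^c$ on all instances and for all $k$.

**Corollary 3.2.** *With the exact oracle, if $A(d)\le\exp(d^{o(1)})$, then $c\le2$. In particular, no integrator always reaches expected error $\varepsilon LD^2$ within $\mathrm{poly}(d,\log(1/\varepsilon))$ evaluations.*

Indeed, Theorem 3.1 gives $A(d)\ge\frac12k^{c-2-\delta}$, while $A(d)=k^{o(1)}$ in these dimensions.

### 3.2 The hard objective

Set

$$
\Lambda=P+6,\qquad \kappa=\frac1{4nP},\qquad r=\frac{\kappa}{20n},\qquad \alpha=\frac1{100P\Lambda},\qquad \lambda=\frac{\alpha r}{2\Lambda},
$$

$$
\nu=\frac{\kappa}{10(\Lambda+1)},\qquad b=\lceil2\nu^{-2}\log(4N^2)\rceil,\qquad \mu=\frac1{400d},\qquad\rho=25.
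$$

Block $p$ has height $E_p=\lambda^{p-1}$, slope $G_p=\rho^{p-1}$ and length $\ell_p=E_p/G_p$. Deeper blocks are thus lower but steeper. Write $R_p=\|u^p\|_\infty$. In this section, $x$ *misses* $v$ if $|\tau_v(u)|\le\nu R_{|v|}$.

For each level $q\le P$ and each word $v=wj$ of length $p\le q$, define a *score* and a weight:

$$
S^q_v=\begin{cases}\dfrac1n\displaystyle\sum_{i<j}(\tau_{wi}-\theta_q)+q+6-2R_p,&p<q,\\[3ex] 3-\tau_v-\dfrac j{2n}-2R_p,&p=q,\end{cases}
\qquad
\omega^q_p=\begin{cases}\alpha E_p,&p<q,\\E_p,&p=q,\end{cases}
$$

where $\theta_q=(P+1-q)\kappa$. Let $F=\sum_{q=1}^PF^q$, with

$$
F^q(u)=2\sum_{p\le q}\omega^q_pR_p+\max_{|v|\le q}\ \sum_{p\le|v|}\omega^q_p\,S^q_{v[p]}.\tag{3}
$$

The empty word is allowed in the maximum, so $F^q\ge0$. For a fixed $v$, the first sum cancels the negative norms in the scores. What remains, the *piece* of $v$, is an affine function plus a nonnegative combination of norms. Hence $F$ is convex, and we define $f$ by (1).

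**How the construction works.** The scores with $p=q$ form a chain that reveals keys in order. The scores with $p<q$ use the shallower blocks to select which chain is installed in block $q$. The option to stop early removes hidden keys from distant queries.

The thresholds $\theta_q$ decrease with $q$, so deeper levels switch first. Before a new chain can affect the gradient at all, a steeper unsolved chain is already in place to hide it.

Each selection uses a slope of order $1/n$ over a margin of order $1/n$. Heights therefore shrink by about $n^2$ per level, while the number of keys grows by $n$. This is the source of the exponent 2.

## 4 APPROXIMATE ORACLE: EULER IS OPTIMAL

### 4.1 The barrier

**Theorem 4.1 (Approximate oracle).** *Fix $\eta\in(0,1)$ and $\delta\in(0,1]$. For every sufficiently large $k$, there are $d=O_{\eta,\delta}(\log^2k)$ and $L$ such that the following holds over the unit 1-norm ball in $\mathbb R^d$. For every integrator with $k$ evaluations, there are a convex $L$-smooth $f$ and an $\eta$-accurate oracle such that, with probability at least $1/2$,*

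$$
f(\hat x)-f^*\ge\frac{LD^2}{k^{1+\delta}}.
$$

*The oracle is a fixed deterministic function of the query point. Moreover, $f$ is $\mu$-strongly convex on $\mathcal D$ with $L/\mu\le k^{1+\delta}$.*

The proof is in Appendix C.

The matching upper bound is known (Lacoste-Julien et al., 2013). With $a=1-\eta$, the error of (FW) satisfies $\mathcal E_{k+1}\le(1-a\gamma_k)\mathcal E_k+\gamma_k^2LD^2/2$. For $\gamma_k=2/(ak+2)$, induction gives $\mathcal E_k\le2LD^2/(a(ak+2))$.

**Corollary 4.2.** *Fix $\eta\in(0,1)$. Among guarantees that hold for every $\eta$-accurate oracle with $A(d)\le\exp(o(\sqrt d))$, the optimal order of an integrator is exactly 1.*

### 4.2 The hard objective

We now use the parameters

$$
\beta=\frac\eta4,\quad\lambda=\frac{\beta}{25n},\quad\ell_p=\frac{\lambda^{p-1}}{4d},\quad r=\frac18,\quad b=\lceil32\log(2N^2)\rceil,\quad\mu=\frac\beta{2b}.
$$

Let $\Phi_w=0$ when $|w|=P$. For $|w|=p-1<P$, define

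$$
\Phi_w=\ell_p\sum_{j=1}^n(1-\tau_{wj})+\max_{1\le j\le n}\Big\{\beta\ell_p\sum_{i<j}\big(\tau_{wi}-\tfrac12\big)+\Phi_{wj}\Big\}.\tag{4}
$$

Let $\bar u$ be the coordinatewise clipping of $u$ to $[-1,1]$, and set

$$
F(u)=\Phi_\emptyset(\bar u)+\sum_{p=1}^P\frac{\ell_p}b\,\|u^p-\bar u^p\|_1 .
$$

Again $f$ is given by (1). In this section, a word $v$ is *missed* if $\tau_v(\bar u)\le1/4$, and *finished* if $\tau_v(\bar u)\ge3/4$.

**The oracle.** If all words of length one are finished, return the lexicographically first exact atom. Otherwise, start at $w=\emptyset$ and proceed as follows.

1. Let $v=wj$ be the first unfinished child of $w$.
2. If $wj,\dots,wn$ are all missed and $v$ has an unfinished child, set $w=v$ and go to step 1.
3. Otherwise, return $\sigma_{v,i}e_i$, where $i$ is the first coordinate in the group of $v$ with $\sigma_{v,i}u_i<3/4$. Such a coordinate exists because $v$ is unfinished.

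Here a selection may change a slope by a constant fraction without making the oracle's answer invalid. Heights then need to shrink only by a factor of order $n$ per level.

## 5 CONCLUSION

The linear rate of the Frank-Wolfe flow cannot be recovered by integrating it more carefully, even at a cost polynomial in the dimension. With an exact oracle, no integrator has order above two. With any fixed positive relative error, no integrator improves on the order of Euler's scheme. A faster general guarantee must use information that the vector field does not contain.

For the exact oracle, our results place the optimal order between 1 and 2, and we do not determine it. We also do not know whether similar barriers hold in a fixed dimension, or when exact line searches are added to the model.

## References

Blanchard, M. (2024). Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. *FOCS*.

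Bubeck, S., Jiang, Q., Lee, Y. T., Li, Y., and Sidford, A. (2019). Complexity of highly parallel non-smooth convex optimization. *NeurIPS*.

Canon, M. D. and Cullum, C. D. (1968). A tight upper bound on the rate of convergence of Frank-Wolfe algorithm. *SIAM J. Control*.

Chen, Z. and Sun, Y. (2023). Reducing discretization error in the Frank-Wolfe method. *AISTATS*. arXiv:2304.01432.

Dahlquist, G. (1963). A special stability problem for linear multistep methods. *BIT*.

Diakonikolas, J. and Orecchia, L. (2019). The approximate duality gap technique. *SIAM J. Optim.*

Frank, M. and Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Res. Logist. Quart.*

Grimmer, B. and Liu, N. (2026). Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608.

Guzmán, C. and Nemirovski, A. (2015). On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*.

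Halbey, J., Deza, D., Zimmer, M., Roux, C., Stellato, B., and Pokutta, S. (2026a). Lower bounds for Frank-Wolfe on strongly convex sets. arXiv:2602.04378.

Halbey, J., Welzel, K., and Pokutta, S. (2026b). Logarithmic oracle complexity for convex minimization with linear oracles. arXiv:2612.41315.

Jaćimović, M. and Geary, A. (1999). A continuous conditional gradient method. *Yugoslav J. Oper. Res.*

Jaggi, M. (2013). Revisiting Frank-Wolfe: Projection-free sparse convex optimization. *ICML*.

Klee, V. and Minty, G. J. (1972). How good is the simplex algorithm? *Inequalities III*.

Lacoste-Julien, S., Jaggi, M., Schmidt, M., and Pletscher, P. (2013). Block-coordinate Frank-Wolfe optimization for structural SVMs. *ICML*.

Lan, G. (2013). The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550.

Mairal, J. and Yu, B. (2012). Complexity analysis of the Lasso regularization path. *ICML*.

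Menart, M., Nikolov, A., and Shamir, O. (2026). Stronger memory-query tradeoffs for convex optimization. arXiv:2607.24827.

Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *J. Complexity*.

Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

## A PROOFS OF THE COMMON TOOLS

**Proof of Proposition 2.1.** By assumption 2, for each $m<N$ there is a map $a_m$ that gives the true answer whenever $x$ is $m$-blind, and that depends only on $x$ and the first $m+1$ keys.

Simulate the integrator by answering its $t$th query with $a_{t-1}$. Regard the output as point number $k+1$. The $t$th simulated point depends only on the coins and the first $t-1$ keys. By assumption 1, it fails to be $(t-1)$-blind with probability at most $1/(2N)$.

Since $k+1\le N$, with probability at least $1/2$ no such failure occurs. In that event, the simulated and true runs coincide by induction. The output is then $k$-blind, so it misses the word of rank $N$. Averaging over the keys yields the required assignment. ∎

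**Proof of Proposition 2.2.** The convexity claims are immediate. Each partial derivative of the first term in (1) is the average of a function bounded by $G$ over a box in $x$-space whose sides are at least $2r\ell_P$. Translating the box by $t$ along one axis changes this average by at most $G|t|/(r\ell_P)$. So the gradient of this term is $G/(r\ell_P)$-Lipschitz from the 1-norm to the $\infty$-norm. Passing to Euclidean norms costs a factor $d$, and the Huber term adds $\mu$. ∎

In the remaining appendices, $Q=u+[-r,r]^d$ is the smoothing cube of the query $x$. The gradient $\nabla f(x)$ is determined by $x$ and the restriction of $F$ to $Q$.

## B EXACT ORACLE PROOFS

### B.1 Active words

A word is *active* for $F^q$ at a point if it attains the maximum in (3) there. At a word $w$ with $|w|<q$, the *options* are to stop, with score 0, or to pass to a child $wj$, with score $S^q_{wj}$. Since $|\tau_v|\le R_{|v|}$, every score satisfies

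$$
S^q_v\le\Lambda-R_{|v|}.\tag{5}
$$

**Lemma B.1.** *Let $v$ be active for $F^q$, and let $w$ be a prefix of $v$ with $|w|<q$, possibly $v$ itself. The option that $v$ takes at $w$ has score within $r$ of the best option at $w$.*

*Proof.* Let $p=|w|+1$. By (5), the terms of $v$ at depths greater than $p$ total at most
$$\Lambda\sum_{p'>p}E_{p'}\le2\Lambda\lambda E_p=\alpha rE_p\le r\omega^q_p.$$
Compare $v$ with the word that takes the best option at $w$ and goes no further. ∎

Now let $x$ be $m$-blind with $m<N$. Call the words of rank at most $m$ *known*, and let $z$ be the word of rank $m+1$, with letters $z_1,z_2,\dots$. We will use the following consequence of blindness:

$$
\text{if }R_p\le\Lambda+r\text{ somewhere on }Q,\text{ then }|\tau_v|\le\kappa/5\text{ on }Q\text{ for every unknown }v\text{ of length }p.\tag{6}
$$

Indeed, $R_p(u)\le\Lambda+1$ in that case. Hence $|\tau_v(u)|\le\kappa/10$, and moving from $u$ within $Q$ adds at most $r$.

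**Lemma B.2.** *On $Q$, no active word of any $F^q$ has a prefix $wj$ with $w=z[p-1]$ and $j>z_p$, where $p\le|z|$. Consequently, every active word is known or is a prefix of $z$.*

*Proof.* Suppose such a word is active at some point of $Q$. Both $wj$ and $w(j-1)$ are unknown. Lemma B.1 gives $S^q_{wj}\ge-r$, so (5) shows that (6) applies. If $p<q$, then
$$S^q_{w(j-1)}-S^q_{wj}=\frac{\theta_q-\tau_{w(j-1)}}n\ge\frac{4\kappa}{5n}=16r.$$
If $p=q$, then
$$S^q_{w(j-1)}-S^q_{wj}=\frac1{2n}-\tau_{w(j-1)}+\tau_{wj}\ge2\kappa-\frac{2\kappa}5>r.$$
Either case contradicts Lemma B.1. The second claim follows from the definition of post-order. ∎

**Lemma B.3 (Deeper levels switch first).** *Let two key assignments agree up to rank $m+1$, and let $x$ be $m$-blind for both. Let $1\le q<|z|$. Suppose that, under one assignment, $z[q]$ is active for $F^q$ at some $u'\in Q$. Then under both assignments, everywhere on $Q$ and for all $q'>q$, every active word of $F^{q'}$ begins with $z[q]$.*

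*Proof.* Fix $p\le q$, and write $w=z[p-1]$ and $j=z_p$. We claim that on $Q$,

$$
S^{q'}_{wj}>r,\qquad S^{q'}_{wj}-S^{q'}_{wi}>r\quad\text{for all }i<j.\tag{7}
$$

These scores involve only known keys. It therefore suffices to prove (7) for the assignment under which $z[q]$ is active. Lemma B.1 gives, at $u'$,

$$
S^q_{wj}\ge-r,\qquad S^q_{wj}-S^q_{wi}\ge-r.\tag{8}
$$

*Case $p<q$.* The two expressions in (8) are respectively 3-Lipschitz and 1-Lipschitz in the $\infty$-norm. They are thus at least $-7r$ and $-3r$ on $Q$. Replacing $q$ by $q'$ increases the first by at least 1, and the second by at least $\kappa/n=20r$. This proves (7).

*Case $p=q$.* The first inequality in (8) gives $R_q(u')\le3+r$. Hence (6) applies, and $R_q\le3+3r$ on $Q$. The second inequality gives $\tau_{wi}(u')\ge\tau_{wj}(u')+1/(2n)-r$. Therefore, on $Q$,
$$\tau_{wi}-\theta_{q'}\ge\big(2P\kappa-\kappa/5-3r\big)-P\kappa\ge\kappa\qquad(i<j).$$
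It follows that $S^{q'}_{wj}-S^{q'}_{wi}\ge\kappa/n>r$ and $S^{q'}_{wj}\ge q'-6r>r$. This again proves (7).

Now consider an active word of $F^{q'}$ that begins with $w$. By (7) and Lemma B.1, it can neither stop at $w$ nor continue with a letter below $j$. By Lemma B.2, it cannot continue with a letter above $j$. Induction on $p$ completes the proof. ∎

### B.2 Masking

For a word $y$ of length $p-1$, define its chain function on block $p$ by

$$
\phi_y=\max\Big\{2R_p,\ \max_j\Big(3-\tau_{yj}-\frac j{2n}\Big)\Big\}.
$$

At the point $u^\circ_y=(\sigma_{y1},\dots,\sigma_{yn})$ we have $\phi_y(u^\circ_y)=2$. If $x$ misses $yn$, then

$$
\phi_y(u^p)\ge\max\{2R_p,\ 5/2-\nu R_p\}.\tag{9}
$$

In block $p$, every piece of $F^q$ is $2\omega^q_p$-Lipschitz with respect to $\|u^p\|_\infty$. The levels $q>p$ and the Huber term thus contribute at most $2P\alpha G_p+\mu d\le G_p/200$ to $\|\nabla_pf\|_1$. Level $p$ contributes at most $2G_p$, and the levels $q<p$ contribute nothing. In particular,

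$$
\|\nabla_pf(x)\|_1\le3G_p\qquad\text{for all }x.\tag{10}
$$

**Lemma B.4.** *In the setting of Lemma B.3, $\|\nabla_{q+1}f(x)\|_1\ge G_{q+1}/8$ under both assignments.*

*Proof.* Let $y=z[q]$ and $R=R_{q+1}(u)$. By Lemma B.3, on $Q$ the function $F^{q+1}$ equals $E_{q+1}\phi_y$ plus an affine function of the first $q$ blocks.

The word $yn$ is unknown, so (9) holds. Treating $R\ge6/5$ and $R\le6/5$ separately gives
$$\phi_y(u^{q+1})-2\ge(R+1)/6.$$

Let $\bar\phi$ be the average of $\phi_y$ over cubes of radius $r$. Jensen's inequality gives $\bar\phi\ge\phi_y$, and Lipschitz continuity gives $\bar\phi(u^\circ_y)\le2+2r$. Since $\|u^{q+1}-u^\circ_y\|_\infty\le R+1$, convexity implies
$$\|\nabla\bar\phi(u^{q+1})\|_1\ge\frac16-2r\ge\frac17.$$
Hence $\|\nabla_{q+1}f(x)\|_1\ge(1/7-1/200)G_{q+1}\ge G_{q+1}/8$. ∎

**Lemma B.5.** *The exact oracle satisfies both assumptions of Proposition 2.1.*

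*Proof.* By Hoeffding's inequality, a fixed point fails to miss a given word with probability at most $2e^{-b\nu^2/2}\le1/(2N^2)$.

For assumption 2, take two assignments that agree up to rank $m+1$, with $x$ being $m$-blind for both. Let $q$ be the largest index in $\{1,\dots,|z|-1\}$ such that $z[q]$ is active for $F^q$ somewhere on $Q$ under either assignment. Set $q=0$ if there is none.

Fix $q'>q$. By Lemma B.2, each word active for $F^{q'}$ on $Q$ is known or is a prefix of $z$. Its piece involves the keys of the left siblings of its prefixes, all of which are known. The piece involves the word's own key only if the word has length $q'$.

An unknown key can therefore enter only through the word $z[q']$. If $q'<|z|$, this word is never active on $Q$, by the choice of $q$. If $q'=|z|$, its key is shared by the two assignments. Thus every piece that is active on $Q$ under one assignment is also a piece under the other. The two versions of $F^{q'}$ consequently agree on $Q$.

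It follows that $\nabla_pf(x)$ is the same under both assignments for every $p>q$. If $q=0$, we are done. Otherwise, Lemma B.4 and (10) give, under both assignments,

$$
\|\nabla_{q+1}f(x)\|_1\ge\frac{25}8G_q>\|\nabla_pf(x)\|_1\qquad(p\le q).\tag{11}
$$

No optimal vertex lies in the first $q$ blocks, so the two sets $\mathrm{LMO}(x)$ coincide. ∎

### B.3 The rate

**Lemma B.6.** *If $x$ misses $(n)$, then $f(x)-f^*\ge1/3$.*

*Proof.* We have $F^1=\phi_\emptyset$, and all other terms are nonnegative. By (9) and Jensen's inequality, $f(x)\ge2.4$.

Since $\ell_1=1$, the point $(u^\circ_\emptyset,0,\dots,0)$ is feasible. There $F^1=2$. For $q\ge2$, inequality (5) and the estimate in Lemma B.1 give $F^q\le\alpha(\Lambda+1+r)\le2\alpha\Lambda$. These levels total at most $1/50$. Smoothing adds at most $3r\sum_pE_p\le6r\le1/100$, and the Huber term adds at most $1/800$. Hence $f^*\le2.04$. ∎

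**Proof of Theorem 3.1.** By (10), Proposition 2.2 and $r\ge\lambda$, we may take
$$L=4d\,(\rho^2/\lambda)^P.$$
Inequality (10) also gives $\max_{\mathcal D}f-f^*\le6G_P\le LD^2$. We have $D^2=4nb\le4d$. By Lemmas B.5 and B.6 and Proposition 2.1, whenever $k<n^P$ some key assignment forces

$$
\frac{f(\hat x)-f^*}{LD^2}\ge\frac1{48d^2}\Big(\frac{\lambda}{\rho^2}\Big)^P\tag{12}
$$

with probability at least $1/2$.

Choose $n=\lceil(\log k)^{30/\delta}\rceil$, and let $P$ be the least integer with $n^P>k$. For large $k$ we have $2\le P\le\log k$ and $n^P\le nk$. Also,
$$1/\lambda=16000\,n^2P^2\Lambda^2=O(n^2\log^4k),\qquad b=O(n^2\log^5k),$$
and so $d=O(n^3\log^6k)\le(\log k)^{100/\delta}$.

For large $k$ it follows that $\rho^2/\lambda\le n^{2+\delta/2}$, and hence $(\rho^2/\lambda)^P\le(nk)^{2+\delta/2}$. Since $n$ and $d$ are polylogarithmic in $k$, the right side of (12) is at least $k^{-2-\delta}$. The same estimate gives $L/\mu=400dL\le k^{2+\delta}$.

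For the last claim, let $\mathcal D$ be the 1-norm ball of radius $nb$, and take $\rho=25nb$. The comparison point in Lemma B.6 remains feasible. The LMO now compares $\infty$-norms, and (11) is replaced by
$$\|\nabla_{q+1}f\|_\infty\ge\frac{G_{q+1}}{8nb}>3G_q\ge\|\nabla_pf\|_\infty\qquad(p\le q).$$
The lemmas are otherwise unchanged. Now $D^2\le4d^2$, and $\max_{\mathcal D}f-f^*\le6nbG_P\le LD^2$. Finally, $\rho^2/\lambda=O(n^8\log^{14}k)\le n^{8+\delta/2}$ for large $k$, which gives the exponent $8+\delta$. ∎

## C APPROXIMATE ORACLE PROOFS

### C.1 Properties of the objective

The function $\Phi_\emptyset$ is a maximum of affine functions whose coefficients in block $p$ have modulus at most $\ell_p/b$. For $|c|\le\ell_p/b$, the scalar function $c\bar t+(\ell_p/b)|t-\bar t|$ is convex. Hence $F$ is convex, with $|\partial F/\partial x_i|\le1/b$, and

$$
\|\nabla f\|_\infty\le(1+\beta/2)/b.\tag{13}
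$$

If $|u_i|>9/8$, then $\partial_if(x)$ has the sign of $x_i$. The box $\|u\|_\infty\le9/8$ lies inside $\frac12\mathcal D$, because $\frac98d\ell_1<\frac12$. This has two consequences. First, $f^*$ is the unconstrained minimum of $f$. Second, for every $x$,

$$
\mathbf{gap}(x)=\nabla f(x)^Tx+\|\nabla f(x)\|_\infty\ge\tfrac12\|\nabla f(x)\|_\infty.\tag{14}
$$

On $[-1,1]^d$, induction from the leaves gives

$$
0\le\Phi_w\le3n\ell_p\qquad(|w|=p-1).\tag{15}
$$

The lower bound follows by taking $j=1$ in (4). The upper bound follows from $2+\beta/2+3\lambda\le3$.

### C.2 The oracle

**Lemma C.1.** *The oracle of Section 4.2 is $\eta$-accurate.*

*Proof.* Only the case in which the oracle reaches step 3 needs proof. Suppose the oracle descends from $w$ to $wj$, where $|wj|=p$. Then, at the clipping of any point of $Q$, we have $\tau_{wi}\ge5/8$ for $i<j$ and $\tau_{wi}\le3/8$ for $i\ge j$.

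In the maximum in (4), the first term for index $j$ therefore exceeds that for every other index by at least $\beta\ell_p/8>3n\ell_{p+1}$. By (15), $j$ is the unique maximizer throughout $Q$.

Let the oracle stop at $v=wj$ and return $s=\sigma_{v,i}e_i$. By the previous paragraph, on $Q$ the function $\Phi_\emptyset$ equals $\Phi_w$ plus terms in shallower blocks. On $Q$ we also have $\sigma_{v,i}u_i<7/8$. So $\sigma_{v,i}\,\partial F/\partial x_i\le-(1-\beta)/b$ almost everywhere on $Q$. This includes the region $\sigma_{v,i}u_i<-1$, where the slope is $-1/b$.

Adding the Huber term and using (13),
$$\nabla f(x)^Ts\le-\frac{1-3\beta/2}b\le-(1-2\beta)\|\nabla f(x)\|_\infty.$$
The optimal value of the linear problem is $-\|\nabla f(x)\|_\infty$. By (14), the oracle's error is at most $2\beta\|\nabla f(x)\|_\infty\le\eta\,\mathbf{gap}(x)$. ∎

**Lemma C.2.** *This oracle satisfies both assumptions of Proposition 2.1.*

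*Proof.* Hoeffding's inequality gives $\Pr(\tau_v(\bar u)>1/4)\le e^{-b/32}\le1/(2N^2)$.

Let $x$ be $m$-blind for two assignments that agree up to rank $m+1$. The sets of missed and finished words are then the same for both, and $(n)$ is missed. So the oracle reaches step 3 at the same word $v=wj$ in both cases. It suffices to show that $v$ has rank at most $m+1$.

If some $wi$ with $i\ge j$ is not missed, its rank is at most $m$, and so is the rank of $v$.

Otherwise, $v$ has no unfinished child. If $|v|<P$, the immediate predecessor of $v$ is its last child, which is finished. If $|v|=P$, then either $v$ has rank 1, or its predecessor is a left sibling of one of its prefixes. That sibling is finished, because step 1 always selects the first unfinished child. A finished word is not missed, so it has rank at most $m$. Hence $v$ has rank at most $m+1$. ∎

### C.3 The rate

**Lemma C.3.** *If $x$ misses $(n)$, then $f(x)-f^*\ge\ell_1/3$.*

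*Proof.* For each coordinate in the group of $(n)$, write $t_i=\sigma_{(n),i}u_i$. Whenever $t_i<7/8$, we have
$$\sigma_{(n),i}\,\partial_if\le-\frac{1-3\beta/2}b\le-\frac5{8b},$$
regardless of the other coordinates. Raise each such $t_i$ to $7/8$. The total displacement in $x$ is
$$\ell_1\sum_i(7/8-t_i)_+\ge\ell_1\sum_i(7/8-\bar t_i)\ge\frac58\,b\ell_1.$$
Thus $f$ decreases by at least $25\ell_1/64\ge\ell_1/3$. The claim follows because $f^*$ is the unconstrained minimum. ∎

**Proof of Theorem 4.1.** By Proposition 2.2, we may take $L=9d/\ell_P$. Since the unconstrained minimizer is feasible, $\max_{\mathcal D}f-f^*\le LD^2/2$. Here $D=2$. By Lemmas C.1–C.3 and Proposition 2.1, whenever $k<n^P$ some key assignment forces

$$
\frac{f(\hat x)-f^*}{LD^2}\ge\frac{\ell_1\ell_P}{108\,d}\ge\frac1{1728\,d^3}\Big(\frac\eta{100n}\Big)^P\tag{16}
$$

with probability at least $1/2$.

Choose the constant $n=\lceil(100/\eta)^{2/\delta}\rceil$, and let $P$ be the least integer with $n^P>k$. Both $P$ and $b$ are $O_{\eta,\delta}(\log k)$, so $d=O_{\eta,\delta}(\log^2k)$. Moreover,
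$$(100n/\eta)^P\le(n^P)^{1+\delta/2}\le(nk)^{1+\delta/2}.$$
For large $k$, the right side of (16) is therefore at least $k^{-1-\delta}$. The same estimate gives $L/\mu=18db/(\beta\ell_P)\le k^{1+\delta}$. ∎
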